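# Sets of periods of continuous time stochastic processes with periodically correlated increments

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe all possible sets of periods of a zero-mean, mean-square continuous process with periodically correlated $d$th increments. Unless the increments are stationary, a nonempty set of periods consists of the multiples of two incommensurable numbers, of three pairwise incommensurable numbers satisfying $1/T_3=1/T_1+1/T_2$, or of finitely many commensurable numbers. In the last case it is closed under the median of the divisibility order. Every such set occurs. Thus four pairwise incommensurable periods force stationary increments, while three do not. We prove that the optimal increment-based linear estimate of a functional with a finite horizon is the same for all periods. For the same class of processes, the sets of periods in the strict sense are exactly the intersections of finite unions of progressions $T\mathbb N$.

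**Keywords:** Periodically Correlated Increments, Set of Periods, Stationary Increments, Optimal Linear Estimate

**AMS 2010 subject classifications.** Primary: 60G10, 60G12, 60G25; Secondary: 39A70, 42A75, 62M20

## Introduction

This article concerns the periods of a zero-mean, mean-square continuous process $\xi(t)$, $t\in\mathbb R$, with periodically correlated increments of order $d\ge1$. Put $\Delta_T\xi(t)=\xi(t)-\xi(t-T)$. A number $T>0$ is a period of $\xi$ if $\Delta_T^d\xi$ is periodically correlated with period $T$.

Yaglom [14] developed the correlation theory of processes with stationary $d$th increments. Gladyshev [7] introduced continuous time periodically correlated processes. Luz and Moklyachuk [9] combined the two notions and studied the classical and minimax extrapolation problems. They later treated prediction and filtering in the presence of noise [10, 11]. In these works the period is given in advance, and the estimates are built from it. For the related discrete time models, see the survey by del Barrio Castro and Osborn [5].

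One may ask whether the process determines its period. For a periodically correlated process the answer is immediate. The shifts that preserve the correlation function form a closed group, so the process is stationary or has a fundamental period. For increments this argument fails, because a change of $T$ also changes the process $\Delta_T^d\xi$. The conclusion fails too. If $X,Y$ are independent standard normal variables and $\lambda,\mu>0$, then

$$\xi(t)=X(\cos\lambda t+\cos\mu t)+Y(\sin\lambda t-\sin\mu t)\tag{1}$$

has the periods $2\pi/\lambda$, $2\pi/\mu$ and $2\pi/(\lambda+\mu)$, and their multiples are its only periods.

The closest earlier results that we know are deterministic. Montel [12] showed that a continuous function annihilated by $\Delta_T^d$ and $\Delta_S^d$, with $T/S$ irrational, is a polynomial. Almira [1] proved an extension to systems of mixed difference equations in several variables. He requires that every choice of one step from each equation generate a dense subgroup. In our problem the correlation function satisfies a mixed difference equation with the steps $(T,0)$, $(0,T)$, $(T,T)$. Almira's condition never holds for these equations, and their solutions include all stationary correlation functions. We know of no earlier description of the sets of periods.

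In this article we give a complete description and derive its consequences for extrapolation. Section 1 contains auxiliary facts on periodically correlated processes. The sets of periods are classified in Section 2 (Theorem 2.1). In Section 3 we show that the absence of a fundamental period is due to a component with almost periodic increments (Theorem 3.1). We also show that, for functionals with a finite horizon, the estimate of [9] does not depend on the chosen period (Theorem 3.2). In Section 4 we classify the sets of periods in the strict sense, where no finite number of incommensurable periods forces stationary increments (Theorem 4.1).

## 1. Continuous time periodically correlated processes and their almost periodic components

Except in Example 4.1, a process is a continuous map from $\mathbb R$ to the complex space $H=L_2(\Omega,\mathcal F,\mathsf P)$ with zero mean. We write
$$\|\eta\|_\infty=\sup_t\|\eta(t)\|,\qquad B_h\eta(t)=\eta(t-h),\qquad \Delta_h=1-B_h .$$
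The Fourier transform is normalized so that $B_h$ has the symbol $e^{-ihx}$. We put $\mathbb N=\{1,2,\dots\}$ and $\Lambda_T=(2\pi/T)\mathbb Z$.

**Definition 1.1** (Gladyshev [7]). A process $\eta$ is *periodically correlated with period $T$*, or *$T$-PC*, if $\langle\eta(t+T),\eta(s+T)\rangle=\langle\eta(t),\eta(s)\rangle$ for all $t,s$.

A $T$-PC process is bounded and uniformly continuous. The property is preserved by convolution with a finite measure and by pointwise mean-square limits. The formula $U\eta(t)=\eta(t+T)$ defines a unitary operator on the closed span $H(\eta)$ of the values of $\eta$. Write $H(\eta)=H^p\oplus H^c$, where $H^p$ is the closed span of the eigenvectors of $U$. The projections $\eta^p$ and $\eta^c$ of $\eta$ on these subspaces are $T$-PC.

Let $AP$ be the class of almost periodic functions, that is, uniform limits of $H$-valued trigonometric polynomials [3]. Let $W$ be the class of bounded processes $\zeta$ such that $\|M_n\zeta\|_\infty\to0$ for all averages

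$$M_n=\frac1{|J_n|}\sum_{j\in J_n}B_{jS},\qquad S>0,\quad J_n\subset\{1,\dots,n\},\quad\liminf_n\frac{|J_n|}n>0 .$$

Both classes are linear spaces and are invariant under convolution with finite measures. The next lemma is a version of the Koopman–von Neumann decomposition [8].

**Lemma 1.1.** *If $\eta$ is $T$-PC, then $\eta^p\in AP$ and $\eta^c\in W$.*

*Proof.* The projection of $\eta$ on the eigenspace of an eigenvalue $e^{i\theta}$ is $e^{i\theta t/T}$ times a continuous $T$-periodic function, so it belongs to $AP$. Finite sums of these projections converge to $\eta^p$ uniformly on $[0,T]$ by compactness. The projections commute with $U$, so the convergence is uniform on $\mathbb R$.

Put $r(m)=\sup_{u,v\in[0,T]}|\langle U^m\eta^c(u),\eta^c(v)\rangle|$. The spectral measures of $U$ on $H^c$ have no atoms. By Wiener's lemma, $n^{-1}\sum_{|m|\le n}|\langle U^mx,y\rangle|\to0$ for $x,y\in H^c$. Using finite $\varepsilon$-nets of the compact set $\eta^c([0,T])$, we obtain $n^{-1}\sum_{|m|\le n}r(m)\to0$.

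For every $t$ we have $|\langle\eta^c(t-jS),\eta^c(t-kS)\rangle|\le r(m)$ for some integer $m$ with $|m-(k-j)S/T|<1$. Hence, with a constant $C=C(S,T)$,
$$\|M_n\eta^c\|_\infty^2\le\frac{Cn}{|J_n|^2}\sum_{|m|\le Cn}r(m)\to0.\qquad\square$$

**Lemma 1.2.** *Let $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in AP$ and $\zeta_2\in W$. For all $S,L,\varepsilon>0$ there is a finite average $M$ of shifts $B_{jS}$, $jS>L$, such that*
$$\|(1-M)^d\zeta-\zeta_2\|_\infty<\varepsilon .$$
*Moreover, $(1-M)^d=q(B_S)\Delta_S^d$ for a polynomial $q$, and $\zeta$ determines $\zeta_1$ and $\zeta_2$.*

*Proof.* The translates of $\zeta_1$ form a totally bounded set. Therefore, for $\delta>0$, the set $J$ of integers $j>L/S$ with $\|B_{jS}\zeta_1-\zeta_1\|_\infty<\delta$ has bounded gaps. With $J_n=J\cap[1,n]$ we get
$$\|(1-M_n)^d\zeta-\zeta_2\|_\infty\le2^{d-1}\delta+2^d\|M_n\zeta_2\|_\infty .$$
Take $\delta$ small and then $n$ large. The factorization holds because $1-z$ divides $1-z^j$.

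If $\zeta_1\in AP\cap W$, then $\|M_n\zeta_1-\zeta_1\|_\infty\le\delta$ and $M_n\zeta_1\to0$. Thus $\zeta_1=0$, which gives uniqueness. $\square$

## 2. Periods of stochastic processes with periodically correlated $d$th increments

### 2.1. Spectral description of the set of periods

**Definition 2.1.** The *set of periods* of a process $\xi$ is
$$P(\xi)=\{T>0:\ \Delta_T^d\xi\text{ is }T\text{-PC}\}.$$
A period is *primitive* if it is not an integer multiple of a smaller period.

For $\tau\in\mathbb Z$, the operator $\Delta^d_{\tau T}$ is $\Delta_T^d$ times a polynomial in $B_T^{\pm1}$. So for zero-mean processes Definition 2.1 agrees with the definition in [9], and $P(\xi)$ is closed under multiplication by positive integers.

The same remark shows that $P(\xi)=(0,\infty)$ if and only if $\xi$ has stationary $d$th increments in the sense of [14]. Indeed, if $P(\xi)=(0,\infty)$, the correlation of any two increments with rational steps is invariant under rational shifts. Continuity extends this to all steps and shifts. The converse is clear.

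We call a set $T\mathbb N$, $T>0$, a *progression*. For real $\lambda,\mu$ put
$$C_\lambda=\{T>0:\lambda T\in2\pi\mathbb Z\},\qquad C_{\lambda,\mu}=C_\lambda\cup C_\mu\cup C_{\lambda+\mu}.$$
Thus $C_0=(0,\infty)$, and $C_\lambda$ is a progression for $\lambda\ne0$. A number that lies in two of the sets $C_\lambda$, $C_\mu$, $C_{\lambda+\mu}$ lies in all three.

Suppose that $T_0\in P(\xi)$. Then $\Delta_{T_0}^d\xi$ is bounded, and $d$ summations give $\|\xi(t)\|=O(1+|t|^d)$. Hence $K(t,s)=\langle\xi(t),\xi(s)\rangle$ is a tempered distribution. Denote its Fourier transform by $F$. A number $T$ is a period if and only if
$$(1-B_{(T,0)})^d(1-B_{(0,T)})^d(1-B_{(T,T)})K=0,$$
that is,

$$m_TF=0,\qquad m_T(x_1,x_2)=\prod_{j=1}^3(1-e^{-iTx_j})^{d_j},\tag{2}$$

where $x_3=x_1+x_2$, $d_1=d_2=d$ and $d_3=1$.

Fix $\omega\in\mathbb R^2$, and put $\omega_3=\omega_1+\omega_2$ and $R_T(\omega)=\{j:T\in C_{\omega_j}\}$. Call a set $R\subset\{1,2,3\}$ *admissible at $\omega$* if the distribution $\prod_{j\in R}(x_j-\omega_j)^{d_j}F$ vanishes near $\omega$. Supersets of admissible sets are admissible.

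Near $\omega$, the function $m_T$ equals $\prod_{j\in R_T(\omega)}(x_j-\omega_j)^{d_j}$ times a smooth function without zeros. Therefore

$$P(\xi)=\bigcap_{\omega\in\mathbb R^2}P_\omega,\qquad P_\omega=\{T>0:R_T(\omega)\text{ is admissible at }\omega\}.\tag{3}$$

**Lemma 2.1.** *If $P(\xi)$ is nonempty, it is an intersection of sets of the forms $C_\lambda\cup C_\mu$ and $C_{\lambda,\mu}$.*

*Proof.* Each $P_\omega$ is nonempty, so $\{1,2,3\}$ is admissible. The set $R_T(\omega)$ never has exactly two elements. If $\varnothing$ is admissible, then $P_\omega=C_0$. Otherwise let $J$ be the set of $j$ for which $\{j\}$ is admissible. If $J\ne\varnothing$, then $P_\omega=\bigcup_{j\in J}C_{\omega_j}$. If $J=\varnothing$, then $P_\omega=C_{\omega_1}\cap C_{\omega_2}$. It remains to note that $C_\lambda=C_\lambda\cup C_\lambda$. $\square$

### 2.2. Commensurable periods

Commensurable positive numbers are integer multiples of a common unit, so their gcd and lcm are defined. The *median* of three such numbers is

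$$\begin{aligned}\operatorname{med}(a,b,c)&=\gcd\big(\operatorname{lcm}(a,b),\operatorname{lcm}(a,c),\operatorname{lcm}(b,c)\big)\\&=\operatorname{lcm}\big(\gcd(a,b),\gcd(a,c),\gcd(b,c)\big).\end{aligned}\tag{4}$$

At every prime $p$, both expressions select the middle one of the three exponents $v_p$.

**Lemma 2.2.** *The sets $C_\lambda\cup C_\mu$ and $C_{\lambda,\mu}$ contain the median of any three of their commensurable elements.*

*Proof.* Each $C_\nu$ is closed under gcd and under multiples. If two of the three numbers lie in the same $C_\nu$, then so does the median, by the second formula in (4).

Otherwise we may assume that $a\in C_\lambda$, $b\in C_\mu$, $c\in C_{\lambda+\mu}$. Each of the three least common multiples lies in two of these sets, and hence in all three. So does their gcd. $\square$

Part (ii) of the next lemma adapts the majority argument of Baker and Pixley [2]. It is also familiar from the description of Boolean relations by clauses with two literals [13].

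**Lemma 2.3.** *Let a nonempty set $Q\subset\mathbb N$ be closed under multiples and medians.*

*(i) For $N\in Q$, the map $m\mapsto\gcd(m,N)$ is injective on the primitive elements of $Q$. In particular, there are finitely many of them.*

*(ii) $Q$ is the intersection of $\mathbb N$ with finitely many sets $a\mathbb N\cup b\mathbb N$, where $a,b$ are prime powers.*

*Proof.* (i) If $m,m'\in Q$ and $\gcd(m,N)=\gcd(m',N)$, then $\gcd(m,m')=\operatorname{med}(m,m',N)\in Q$. If both $m$ and $m'$ are primitive, they are therefore equal.

(ii) Let $\ell\in Q$ be the lcm of the primitive elements, and fix $n\in\mathbb N\setminus Q$. The set $I_0$ of primes with $v_p(n)<v_p(\ell)$ is nonempty. For $p\in I_0$, the number $a_p=p^{v_p(n)+1}$ divides $\ell$ and does not divide $n$. It suffices to find $p,q\in I_0$, possibly equal, with $Q\subset a_p\mathbb N\cup a_q\mathbb N$.

Suppose there are none. Then for every $I\subset I_0$ with one or two elements there is $m_I\in Q$ such that
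$$m_I\mid\ell,\qquad v_p(m_I)\le v_p(n)\quad(p\in I).$$
For larger $I$ we obtain such an element by induction: choose distinct $p_1,p_2,p_3\in I$ and take the median of the three numbers $m_{I\setminus\{p_j\}}$. Finally $m_{I_0}$ divides $n$, so $n\in Q$, a contradiction. $\square$

### 2.3. Classification of the sets of periods

**Theorem 2.1.** *Let $d\ge1$. A set $P\subset(0,\infty)$ is the set of periods of a zero-mean, mean-square continuous process if and only if one of the following holds:*

*(a) $P=\varnothing$;*

*(b) $P=(0,\infty)$;*

*(c) $P=T_1\mathbb N\cup T_2\mathbb N$, where $T_1/T_2\notin\mathbb Q$;*

*(d) $P=T_1\mathbb N\cup T_2\mathbb N\cup T_3\mathbb N$, where $T_1/T_2\notin\mathbb Q$ and $1/T_3=1/T_1+1/T_2$;*

*(e) $P$ is a finite union of commensurable progressions and is closed under medians.*

*Each of these sets is the set of periods of a real Gaussian trigonometric polynomial.*

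*Proof. Necessity.* Let $P=P(\xi)$ be neither empty nor $(0,\infty)$. From the intersection in Lemma 2.1 discard the sets equal to $(0,\infty)$, and call the remaining sets basic. There is at least one basic set, and each is a union of at most three progressions. So $P$ meets at most three commensurability classes.

Note that if two of the three nonzero frequencies of $C_{\lambda,\mu}$ are commensurable, then all three are. Note also that a nonempty intersection of progressions is a progression.

Suppose that $P$ meets exactly one class. Any basic set then shows that $P\subset T_0\mathbb N$ for some $T_0$. By Lemma 2.2, $P$ is closed under medians. Lemma 2.3(i) gives (e).

Suppose that $P$ meets exactly two classes. Every basic set has exactly one progression in each of them. This gives (c).

Suppose that $P$ meets three classes. After changes of sign, every basic set is $C_{\lambda_1}\cup C_{\lambda_2}\cup C_{\lambda_3}$, where $\lambda_1+\lambda_2+\lambda_3=0$ and $C_{\lambda_j}$ lies in the $j$th class. Fix one such triple. Any other is $(r_1\lambda_1,r_2\lambda_2,r_3\lambda_3)$ with rational $r_j$, and
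$$(r_1-r_3)\lambda_1+(r_2-r_3)\lambda_2=0 .$$
Since $\lambda_1/\lambda_2$ is irrational, $r_1=r_2=r_3=:r$. So the part of $P$ in the $j$th class is
$$\frac{2\pi}{|\lambda_j|}\bigcap_r\frac1{|r|}\mathbb N=\frac{2\pi c}{|\lambda_j|}\,\mathbb N,$$
with $c$ independent of $j$. One of the numbers $|\lambda_j|$ is the sum of the other two, which gives (d).

*Sufficiency.* For any real $\lambda,\mu$, the correlation function of (1) is
$$\cos\lambda(t-s)+\cos\mu(t-s)+\cos(\lambda t+\mu s)+\cos(\mu t+\lambda s).$$
Its Fourier transform is a positive measure with atoms at $\pm(\lambda,-\lambda)$, $\pm(\mu,-\mu)$, $\pm(\lambda,\mu)$ and $\pm(\mu,\lambda)$. By (2), the set of periods is $C_{\lambda,\mu}$.

For a finite sum of independent processes of the form (1), these positive measures add. The set of periods of the sum is therefore the intersection of the corresponding sets $C_{\lambda,\mu}$. It remains to write each set in (a)–(e) as such a finite intersection.

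The sets in (b) and (d) are themselves of the form $C_{\lambda,\mu}$. If $\lambda/\mu$ is irrational, then $C_\lambda\cup C_\mu=C_{\lambda,\mu}\cap C_{\lambda,-\mu}$, which covers (c). A single progression $C_\lambda$ equals $C_{\lambda,\mu}\cap C_{\lambda,\mu'}$ when $\lambda,\mu,\mu'$ are linearly independent over $\mathbb Q$. Intersecting two incommensurable progressions gives (a).

In case (e), rescale time so that $P\subset\mathbb N$ and apply Lemma 2.3(ii). If $a,b$ are powers of the same prime, then $a\mathbb N\cup b\mathbb N$ is a progression. If they are coprime, then $a\mathbb N\cup b\mathbb N=\mathbb N\cap C_{2\pi/a,\,2\pi/b}$, because $ab$ divides $n(a+b)$ only if it divides $n$. $\square$

Adding an independent Brownian motion does not change the set of periods. Thus all five cases also occur for processes that are not deterministic.

**Corollary 2.1.** *A process has stationary $d$th increments if it has four pairwise incommensurable periods, or three periods whose reciprocals are linearly independent over $\mathbb Q$. Three pairwise incommensurable periods do not suffice.*

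**Corollary 2.2.** *A process whose $d$th increments are not stationary has finitely many primitive periods. If $P(\xi)\subset T_0\mathbb N$ and $NT_0\in P(\xi)$, their number is at most the number of divisors of $N$. This bound is attained for every $N$.*

*Proof.* Only the last statement does not follow directly from Theorem 2.1 and Lemma 2.3(i). For the prime powers $a>1$ dividing $N$, choose distinct primes $q_a\nmid N$. The set $\mathbb N\cap\bigcap_a(a\mathbb N\cup q_a\mathbb N)$ contains $N$ and is closed under medians. Its primitive elements are the numbers $g\prod_{a\nmid g}q_a$, one for each divisor $g$ of $N$. So it is a set of type (e) with the required number of primitive elements. $\square$

For example, a process may have the periods $2$ and $3$ without having the period $1$. A process with the periods $2$, $3$ and $5$ always has the period $1$.

## 3. Extrapolation problem for stochastic processes with several periods

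Throughout this section $P=P(\xi)$ is nonempty, and $G$ is the closed subgroup of $\mathbb R$ generated by $P$. In case (e), $G$ is generated by the gcd of the periods. In cases (b)–(d), $G=\mathbb R$. For $T\in P$ we put $\eta_T=\Delta_T^d\xi$, and we denote by $H_T^c$ the subspace $H^c$ associated with $\eta_T$ in Section 1.

### 3.1. Decomposition of the process

**Theorem 3.1.** *The subspace $H_T^c$ does not depend on $T\in P$. Let $\Pi$ be the orthogonal projection on it, and put $\xi^c=\Pi\xi$, $\xi^p=\xi-\xi^c$. Then:*

*(i) $\Delta_T^d\xi^p$ is almost periodic for every $T\in P$;*

*(ii) every positive $h\in G$ is a period of $\xi^c$. In particular, if $\xi$ has two incommensurable periods, then $\xi^c$ has stationary $d$th increments.*

*Proof.* Let $S,T\in P$. We have $\Delta_S^d\eta_T=\Delta_T^d\eta_S$. By Lemma 1.1 and the uniqueness in Lemma 1.2,
$$\Delta_S^d\eta_T^c=\Delta_T^d\eta_S^c .$$
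Lemma 1.2 represents $\eta_T^c$ as a uniform limit of processes $q(B_S)\Delta_S^d\eta_T^c$, and these take values in $H_S^c$. The values of $\eta_T^c$ span $H_T^c$. Hence $H_T^c\subset H_S^c$, and equality follows by symmetry. Consequently $\Delta_T^d\xi^c=\eta_T^c$ and $\Delta_T^d\xi^p=\eta_T^p$, which proves (i).

Let $h\in G$, $h>0$. For every $\omega\in\mathbb R$ there is $T\in P$ such that $(1-e^{-ihx})/(1-e^{-iTx})$ is smooth near $x=\omega$. Indeed, either $\omega\notin\Lambda_T$ for some $T\in P$, or $\omega\in\Lambda_T$ for all $T\in P$. In the second case $\omega h\in2\pi\mathbb Z$, and the simple zeros cancel.

Take a function $g$ with $\widehat g\in C_c^\infty$. A partition of unity on the support of $\widehat g$ gives finitely many $T_j\in P$ and $\widehat u_j\in C_c^\infty$ such that
$$\widehat g(x)(1-e^{-ihx})^d=\sum_j\widehat u_j(x)(1-e^{-iT_jx})^d .$$
Since $\xi^c$ has polynomial growth, it follows that
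$$\zeta:=g*\Delta_h^d\xi^c=\sum_ju_j*\eta_{T_j}^c\in W .$$

Now fix any $T\in P$. By Lemma 1.2, $\zeta$ is a uniform limit of the processes
$$q(B_T)\Delta_T^d\zeta=q(B_T)\Delta_h^d(g*\eta_T^c),$$
which are $T$-PC. So the closed group of shifts preserving the correlation function of $\zeta$ contains $P$, and hence contains $h$.

Finally, take $\int g=1$, replace $g(t)$ by $ng(nt)$ and let $n\to\infty$. Then $\zeta\to\Delta_h^d\xi^c$ pointwise in mean square, so $\Delta_h^d\xi^c$ is $h$-PC. $\square$

The estimation formulas in [9] assume that the stationary sequence generated by the increments has a spectral density. This implies $\eta_T^p=0$ for the step $T$ in use. Under this condition, cases (c) and (d) cannot occur.

**Corollary 3.1.** *Suppose that $\eta_T^p=0$ for some $T\in P$. If $\xi$ has a period $S$ incommensurable with $T$, then $\xi$ has stationary $d$th increments.*

*Proof.* The processes $\xi^c$ and $\xi^p$ are orthogonal, and $\xi^c$ has stationary $d$th increments. So it suffices to consider $\xi^p$, which has the period $S$.

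Since $\Delta_T^d\xi^p=0$, the distribution $F$ of $\xi^p$ is supported on $\Lambda_T\times\Lambda_T$. At a point $\omega$ of this set,
$$R_S(\omega)=\{j:\omega_j=0\}\subset R_h(\omega)\qquad\text{for all }h>0 .$$
The set $R_S(\omega)$ is admissible, so $R_h(\omega)$ is admissible too. At all other points $\varnothing$ is admissible. By (3), $P(\xi^p)=(0,\infty)$. $\square$

### 3.2. Classical extrapolation problem

Consider the estimation of the functional
$$A\xi=\int_{(0,L]}\xi(t)\,a(dt)$$
from observations at $t\le0$, where $L<\infty$ and $a$ is a finite complex measure on $(0,L]$. This includes the functional $A_{NT}\xi$ of [9] and the value of $\xi$ at a future point. As in [9], we use the estimates whose errors are linear functionals of the increments. This class of estimates depends on the period.

For $T\in P$, let $\mathcal M_T$ be the set of measures
$$\varphi=\sum_{l=0}^d(-1)^l\binom dl\psi(\cdot+lT)$$
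such that $\psi$ is a compactly supported complex measure and $\varphi=a$ on $(0,\infty)$. The error of the estimate $-\int_{(-\infty,0]}\xi\,d\varphi$ is $\int\xi\,d\varphi=\int\eta_T\,d\psi$. Let $E_T(\xi)$ be the closure in $H$ of the set of these errors.

The condition $\varphi=a$ on $(0,\infty)$ leaves $\psi$ free on $(-\infty,0]$. On $(0,\infty)$ it means that
$$\psi=b_T:=\sum_{k\ge0}\binom{k+d-1}{k}a(\cdot+kT).$$
Hence
$$E_T(\xi)=\int_{(0,L]}\eta_T\,db_T+\overline{\operatorname{span}}\{\eta_T(t):t\le0\}.$$
Let $e_T(\xi)$ be the unique element of least norm in this closed affine subspace. Then $\widehat A_T\xi=A\xi-e_T(\xi)$ is the optimal estimate of [9] based on the increments with step $T$.

**Theorem 3.2.** *For all $S,T\in P$ and all positive $h\in G$,*
$$\widehat A_T\xi=\widehat A_S\xi,\qquad e_T(\xi)=e_h(\xi^c).$$
*The mean square error of the estimate, as a function of the time origin of the forecast, is invariant under $G$. If $\xi$ has two incommensurable periods, this function is constant and equals the error for the process $\xi^c$ with stationary $d$th increments.*

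*Proof.* We first show that

$$\Pi E_T(\xi)\subset E_S(\xi)\qquad(S,T\in P).\tag{5}$$

Take $\varphi\in\mathcal M_T$ and put
$$\zeta(t)=\int\xi(t+s)\,\varphi(ds)=\int\eta_T(t+s)\,\psi(ds).$$
Then $\Pi\zeta\in W$ and $\zeta-\Pi\zeta\in AP$. By Lemma 1.2, $\Pi\zeta(0)$ is a limit of values $((1-M)^d\zeta)(0)=\int\xi\,d\varphi'$.

Here $\varphi'-\varphi$ is a combination of translates of $\varphi$ to the left by more than $L$. Thus $\varphi'=a$ on $(0,\infty)$. Since $(1-M)^d=q(B_S)\Delta_S^d$, we have $\varphi'\in\mathcal M_S$. This proves (5).

It follows that $\|e_S(\xi)\|\le\|\Pi e_T(\xi)\|\le\|e_T(\xi)\|$. By symmetry, both inequalities are equalities. Therefore $e_T(\xi)=\Pi e_T(\xi)=e_S(\xi)$.

The set $E_T(\xi^c)$ is the closure of $\Pi E_T(\xi)$. It contains $e_T(\xi)$, and by (5) it is contained in $E_T(\xi)$. Hence $e_T(\xi^c)=e_T(\xi)$. By Theorem 3.1, both $T$ and $h$ are periods of $\xi^c$. The first part of the proof, applied to $\xi^c$, gives $e_h(\xi^c)=e_T(\xi^c)$.

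Finally, replacing $\xi$ by $\xi(u+\cdot)$ changes neither $P$ nor $\Pi$. The norm of $e_h(\xi^c(u+\cdot))$ is determined by the correlation function of $\Delta_h^d\xi^c(u+\cdot)$, which is $h$-periodic in $u$. $\square$

## 4. Periods in the strict sense

**Definition 4.1.** A number $T>0$ is a *strict period* of $\xi$ if the finite-dimensional distributions of $\Delta_T^d\xi$ are invariant under the shift by $T$. The set of strict periods is denoted by $P^s(\xi)$.

Clearly $P^s(\xi)\subset P(\xi)$. As in Subsection 2.1, $P^s(\xi)=(0,\infty)$ if and only if $\xi$ has strictly stationary $d$th increments. In the next theorem, the intersection of the empty family is $(0,\infty)$.

**Theorem 4.1.** *Let $d\ge1$. A set $Q\subset(0,\infty)$ is the set of strict periods of a zero-mean, mean-square continuous process if and only if it is an intersection of finite unions of progressions. The process can be chosen real and bounded, with continuous paths.*

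*Proof. Necessity.* The empty set is an intersection of two progressions, so assume that $Q=P^s(\xi)\ne\varnothing$. Let $T$ belong to every finite union of progressions that contains $Q$. We must show that $T\in Q$.

By Theorem 2.1, $P(\xi)$ is either $(0,\infty)$ or such a union. Thus $\eta=\Delta_T^d\xi$ is $T$-PC. Moreover,

$$\text{for each finite }Z\subset\mathbb R\setminus\Lambda_T\text{ there is }S\in Q\text{ with }\Lambda_S\cap Z=\varnothing.\tag{6}$$

Otherwise $Q$ would be contained in $\bigcup_{\lambda\in Z}C_\lambda$, and this union does not contain $T$.

We approximate $\eta$ by processes with periodic distributions. Fix $\lambda_0\notin\Lambda_T$ and $\varepsilon>0$, and make the following choices in order.

1. Choose a trigonometric polynomial $p$ with $\|\eta^p-p\|_\infty<\varepsilon$.
2. Choose a probability density $g$ with $\widehat g\in C_c^\infty$ and $\|g*\eta-\eta\|_\infty<\varepsilon$.
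3. Choose $S$ by (6), where $Z$ consists of $\lambda_0$ and the frequencies of $p$ outside $\Lambda_T$.
4. Choose a finite convex combination $D$ of shifts $B_{jT}$ whose symbol vanishes on the finite set $(\Lambda_S\setminus\Lambda_T)\cap\operatorname{supp}\widehat g$.

The last choice is possible. For each point $\omega$ of that set, $0$ lies in the convex hull of the powers of $e^{-i\omega T}\ne1$. This gives one convex combination for each point, and we take their product. The symbol of $D$ equals $1$ on $\Lambda_T$.

Put
$$M_n=\frac1n\sum_{j=1}^nB_{jS},\qquad N_n=\big(1-M_n(1-D)\big)^d .$$
The operator $N_n$ has norm at most $3^d$ with respect to $\|\cdot\|_\infty$. Its symbol $\widehat N_n$ equals $1$ on $\Lambda_T$ and tends to $1$ at every point outside $\Lambda_S$. Hence $N_np\to p$ uniformly. Also $N_n\eta^c\to\eta^c$ uniformly, because $\eta^c\in W$. For large $n$, the process $\zeta=g*N_n\eta$ therefore satisfies

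$$\|\zeta-\eta\|_\infty\le(3^d+3)\varepsilon.\tag{7}$$

The function
$$\widehat u(x)=\widehat g(x)\,\widehat N_n(x)\,\frac{(1-e^{-iTx})^d}{(1-e^{-iSx})^d}$$
belongs to $C_c^\infty$. At the points of $\Lambda_S\cap\Lambda_T$, the zeros of the numerator and denominator cancel. At the other points of $\Lambda_S\cap\operatorname{supp}\widehat g$, the function $\widehat N_n$ has a zero of order at least $d$. Thus $\zeta=u*\Delta_S^d\xi$. Since $S\in Q$, the finite-dimensional distributions of $\zeta$ are $S$-periodic.

Let $\Phi$ be a bounded Lipschitz function on $\mathbb C^k$, and put
$$f(t)=\mathsf E\,\Phi\big(\eta(t+t_1),\dots,\eta(t+t_k)\big).$$
By (7), $f$ is uniformly within $C\varepsilon$ of a continuous $S$-periodic function, where $C$ depends only on $\Phi$, $k$ and $d$. Since $\varepsilon$ is arbitrary, $f$ is almost periodic. Since $\lambda_0\notin\Lambda_S$, its Fourier–Bohr coefficient at $\lambda_0$ is at most $C\varepsilon$ in modulus, and so is zero.

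This holds for every $\lambda_0\notin\Lambda_T$. By the uniqueness theorem for almost periodic functions [3], $f$ is $T$-periodic. Hence $T\in Q$.

*Sufficiency.* For $Q=(0,\infty)$ take $\xi=0$. Otherwise one of the unions contains $Q$ and is countable. So $Q=\bigcap_nQ_n$ for a countable family of finite unions $Q_n$.

Fix $n$ and write $Q_n=\bigcup_{j=1}^kC_{\lambda_j}$ with $k\ge2$, allowing repetitions. Let the phases $(\theta_1,\dots,\theta_k)$ have the density
$$1+\tfrac12\cos(\theta_1+\theta_2+\dots+\theta_k)+\tfrac12\cos(2\theta_1+\theta_2+\dots+\theta_k)$$
with respect to the uniform distribution on the torus. Put
$$\xi_n(t)=\frac1k\sum_{j=1}^k\cos(\lambda_jt+\theta_j).$$
Any $k-1$ of the phases are independent and uniform. If $T\in C_{\lambda_j}$, then $\Delta_T^d\xi_n$ does not involve $\theta_j$, and so it is strictly stationary.

Let $\xi=\xi_\nu$, where the independent random index $\nu$ takes each value with positive probability. Then $\xi$ has zero mean and continuous paths, $|\xi|\le1$, and $Q\subset P^s(\xi)$.

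The Fourier coefficients of the densities above are nonnegative. Consequently
$$\mathsf E\prod_{l=1}^r\xi(t_l)=\sum_{x\in\mathbb R^r}c(x)\,e^{i\sum_lx_lt_l},\qquad c(x)\ge0,\quad\sum_xc(x)\le1 .$$
Let $T\in P^s(\xi)$. The moments of $\Delta_T^d\xi$ are invariant under the shift by $T$. By uniqueness of the coefficients,
$$\big(1-e^{-iT\sum_lx_l}\big)\prod_l(1-e^{-iTx_l})^d=0\qquad\text{whenever }c(x)>0 .$$
For the frequencies of $Q_n$, the coefficient is positive at $x=(\lambda_1,\dots,\lambda_k)$ and at $x=(\lambda_1,\lambda_1,\lambda_2,\dots,\lambda_k)$.

If $T\notin Q_n$, it follows that both $T\sum_j\lambda_j$ and $T(\lambda_1+\sum_j\lambda_j)$ lie in $2\pi\mathbb Z$. Then $T\in C_{\lambda_1}\subset Q_n$, a contradiction. Thus $P^s(\xi)=Q$. $\square$

**Corollary 4.1.** *A zero-mean, mean-square continuous process with infinitely many pairwise incommensurable strict periods has strictly stationary $d$th increments. No finite number of such periods suffices, even for bounded processes.*

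Unlike in Corollary 2.2, there may be infinitely many primitive strict periods. If $p_n$ is the $n$th odd prime, then
$$\bigcup_{n\ge1}2^np_n\mathbb N=\bigcap_{m\ge1}\Big(2^{m+1}\mathbb N\cup\bigcup_{n\le m}2^np_n\mathbb N\Big)$$
is a set of strict periods.

The last example shows, for $d=1$, that Corollary 4.1 fails without a moment assumption. It uses the classical device of distinct characteristic functions that agree on an interval [6, Chapter XV].

**Example 4.1.** Choose pairwise incommensurable $T_n>0$ with $\sum_n1/T_n<1/2$. Choose a continuous function $\beta$ supported in $[0,1]$ with $\int\beta=1$. Let $\rho$ be the probability density with characteristic function $\chi(v)=\max(1-|v|,0)$. Take the following independent random elements:

- variables $u_n$, uniform on $[0,T_n]$;
- variables $c_n$ with density $\rho$;
- a pair $(c,\theta)$ with density $\rho(x)(1+\cos(3x+\theta))/(2\pi)$ on $\mathbb R\times[0,2\pi)$.

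Put
$$Y(t)=\sum_nc_nT_n\sum_{k\in\mathbb Z}\beta(t+u_n-kT_n),\qquad\xi(t)=\int_0^t\big(c+\cos(s+\theta)+Y(s)\big)\,ds .$$
By the Borel–Cantelli lemma, the sum defining $Y$ is almost surely locally finite. The process $Y$ is strictly stationary, and $\mathsf P(Y(0)=0)>1/2$.

The phase $\theta$ is uniform, and
$$\mathsf E[e^{ivc}\mid\theta]=\chi(v)+\tfrac12e^{i\theta}\chi(v+3)+\tfrac12e^{-i\theta}\chi(v-3).$$
Multiplying by $\chi(v)$, we see that $c+c_n$ is independent of $\theta$. Let $Y_n$ be $Y$ with its $n$th term removed. Then
$$\Delta_{T_n}\xi(t)=T_n(c+c_n)+\int_{t-T_n}^t\big(\cos(s+\theta)+Y_n(s)\big)\,ds$$
is strictly stationary for every $n$. On the other hand,
$$\mathsf E\,e^{3i\xi'(t)}=\tfrac i2\,J_1(3)\,e^{it}\,\mathsf E\,e^{3iY(0)},$$
where $J_1$ is the Bessel function. Neither $J_1(3)$ nor the last expectation is zero. So the distribution of $\xi'(t)$ depends on $t$, and the increments of $\xi$ are not strictly stationary.

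## 5. Conclusions

We described the sets of periods of zero-mean, mean-square continuous processes with periodically correlated $d$th increments, in both the wide and the strict sense. The answers do not depend on $d$. In the wide sense, a process whose increments are not stationary has finitely many primitive periods, in at most three commensurability classes. In the strict sense, the number of classes is still finite but may be arbitrarily large, and there may be infinitely many primitive periods.

The absence of a fundamental period causes no ambiguity in extrapolation over a finite horizon. All periods lead to the same optimal increment-based estimate. Its error is that of the component $\xi^c$, which has every positive element of $G$ as a period. When there are two incommensurable periods, the calculation of the error reduces to the extrapolation problem for a scalar process with stationary increments, studied by Yaglom [14]. For periodically correlated fields, whose periods form a closed subgroup, see [4].
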